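\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\hg}{\widehat{\nabla}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eapp}{\epsilon_{\mathrm{approx}}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Sample Complexity Bound for\\ Bilevel Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaur, Singh, Bedi, Pasupathy and Aggarwal gave an $\tO(\epsilon^{-3})$ sample complexity bound for a first-order penalty method in bilevel reinforcement learning, with continuous states and actions, under a Polyak--\L{}ojasiewicz (PL) condition. Their argument imports a sensitivity theory for problems with non-unique minimizers and a convergence theorem for neural critics. We give a self-contained proof that needs neither. Two Taylor expansions and the symmetry of the Hessian yield one inequality, which shows that the hyper-objective is differentiable, that it is smooth, and that the penalty gradient has bias $\mathcal{O}(\sigma)$. The rest is the usual estimate for an inexact gradient step. We correct several slips in the printed statement, and show that with rollout estimates of the action values the guarantee holds with no approximation-error floor.
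\end{abstract}

\section{Introduction}

In bilevel reinforcement learning (BRL), a reward is chosen so that the policy which is optimal for it does well on a second objective. Reward learning from human preferences is the leading example \cite{parl}. The main theorem of Gaur et al.\ \cite[Theorem 1]{gaur} says that a Hessian-free penalty method brings the average squared gradient of the hyper-objective $\Phi$ down to $\tO(\epsilon)+\tO(\eapp)$ with $\tO(\epsilon^{-3})$ samples. Here $\eapp$ is the approximation error of a class of critics.

\textbf{Key challenges and our approach.} The method follows the gradient of a proxy $\Phi_\sigma$, while the guarantee concerns $\Phi$. Optimal policy parameters need not be unique and the lower-level Hessian may be singular, so even the existence of $\nabla\Phi$ needs proof. This part of the argument is not in \cite{gaur}. It comes from \cite{kwon,chen}, where $\nabla\Phi$ is computed by means of a pseudo-inverse and the resulting formula is then perturbed.

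We never compute $\nabla\Phi$. Starting from a lower-level optimum, we make two displacements. One turns on the penalty, and the other changes the reward parameter by $u$ and re-optimizes the policy. Pairing them through the Hessian in the two possible orders gives
\[
|\Phi(\phi+u)-\Phi(\phi)-\ip{\nabla\Phi_\sigma(\phi)}{u}|\le C_0\|u\|(\|u\|+\sigma).
\]
Sending $\sigma\to0$ proves that $\Phi$ is differentiable and smooth. Sending $u\to0$ bounds the bias.

The contributions of this paper are the following.
\begin{itemize}[leftmargin=*]
\item \textbf{An elementary proof of the BRL bound.} All ingredients are proved here. We use no implicit function theorem, pseudo-inverse, spectral information or differentiable selection of optimal policies.
\item \textbf{A corrected statement.} The algorithm and the finite-time bound in \cite{gaur} cannot be taken literally. Sections~\ref{sec:approach} and~\ref{sec:theory} list our changes, and Appendix~\ref{app:printed} gives the examples behind them. The final guarantee keeps its rate and loses the term $\eapp$.
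\item \textbf{Standard bilevel optimization.} The same proof gives the second theorem of \cite{gaur}.
\end{itemize}

\section{Related Works}

\begin{table}[t]
\centering
\caption{Where the ingredients of the $\tO(\epsilon^{-3})$ bound come from.}
\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Ingredient & Argument behind \cite{gaur} & This paper\\
\midrule
Formula for $\nabla\Phi_\sigma$ & Generalized Danskin theorem \cite{shen} & Lemma~\ref{lem:pl}\\
Existence of $\nabla\Phi$; bias $\mathcal{O}(\sigma)$ & Pseudo-inverse formula \cite[Section 3]{kwon} & Lemma~\ref{lem:key}\\
Smoothness of $\Phi$ & Strongly convex subspaces \cite[Lemma 4.4]{chen} & Lemma~\ref{lem:key}\\
Action-value error & Neural critic analysis \cite{critic} & Geometric tail, Lemma~\ref{lem:est}\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Bilevel optimization.} The closest works are Kwon et al.\ \cite{kwon} and Chen, Xu and Zhang \cite{chen}; see Table~\ref{tab}. For unconstrained problems, the differentiability and bias conclusions of our Lemma~\ref{lem:key} are due to the former, and the smoothness conclusion to the latter. Later work under the same condition, such as \cite{shi}, continues to import these facts. Our contribution is their joint derivation from one inequality, which we have not seen elsewhere. That a penalty gradient approximates the hypergradient because second derivatives are symmetric is the principle of equilibrium propagation \cite{scellier,zucchet}; see also the finite-difference view in \cite{fd}. Those arguments differentiate a nondegenerate solution, whereas ours compares three points.

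The other tools are classical. The PL error bound and its proof by path length go back to \L{}ojasiewicz and Polyak \cite{polyak,karimi}. Envelope theorems under PL appear in \cite{nouiehed,shen}, biased stochastic gradient descent is analyzed in \cite{ajalloeian}, and the policy gradient formula is from \cite{sutton}.

\textbf{Bilevel reinforcement learning.} Two later papers reach $\tO(\epsilon^{-2})$ samples for other algorithms under other hypotheses. Saxena, Gaur and Aggarwal \cite{saxena} use the Boltzmann form of entropy-regularized optima and assume a nonsingular Hessian at the selected solution. Gaur, Saxena and Aggarwal \cite{gaur26} treat finite action sets and specific architectures for which the lower level is locally strongly convex. They also observe that separate bounds on two critic errors do not survive division by the penalty parameter, a point that recurs below. Neither result contains the theorem proved here.

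\section{Problem Formulation}

\textbf{Markov decision process.} Fix measurable state and action spaces, possibly continuous, a transition kernel, an initial distribution and a discount $\gamma\in(0,1)$. Rewards $r_\phi$ are indexed by $\phi\in\Theta\subseteq\R^m$, and policy densities $\pi_\lambda$ by $\lambda\in\Lambda\subseteq\R^{m'}$. For a reference policy $\pi_{\rm ref}$ and $\beta\in\R$, put
\[
\tilde r(s,a)=r_\phi(s,a)+\beta\log\frac{\pi_\lambda(a|s)}{\pi_{\rm ref}(a|s)},
\qquad
J(\phi,\lambda)=\E\sum_{i\ge0}\gamma^i\tilde r(s_i,a_i),
\]
where the trajectory follows $\pi_\lambda$. Let $Q(s,a)$ be the same expectation started from $(s,a)$. Let $\rho_\lambda=(1-\gamma)\sum_i\gamma^i\,\mathrm{Law}(s_i,a_i)$ be the discounted occupancy. One samples from $\rho_\lambda$ by stopping a trajectory at a geometric time, at constant expected cost.

\textbf{Bilevel reinforcement learning.} Given an upper-level loss $G$, the aim is to find a nearly stationary point of
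\[
\Phi(\phi)=G(\phi,\lambda^*(\phi)),\qquad \lambda^*(\phi)\in\arg\max_{\lambda\in\Lambda}J(\phi,\lambda).
\]
Lemma~\ref{lem:pl} shows that the choice of maximizer does not matter.

\textbf{Notation.} A gradient without a subscript is taken in all the parameters. We call $F$ \emph{$L$-smooth} if $|F(z+u)-F(z)-\ip{\nabla F(z)}{u}|\le\frac L2\|u\|^2$ on its domain. On a convex domain this follows from an $L$-Lipschitz gradient. The symbol $\lesssim$ hides factors that depend only on $\gamma$, $\beta$, the assumed bounds, the step sizes and $\Phi(\phi_0)-\inf G$.

\section{The Penalty Approach}\label{sec:approach}

Following \cite{kwon,gaur}, let $h_\sigma=J-\sigma G$, and write
\[
V(\phi,\sigma)=\sup_{\lambda\in\Lambda}h_\sigma(\phi,\lambda),\qquad
S_\sigma(\phi)=\arg\max_{\lambda\in\Lambda}h_\sigma(\phi,\lambda),\qquad
\Delta_\sigma(\phi,\lambda)=V(\phi,\sigma)-h_\sigma(\phi,\lambda).
\]
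For $\sigma>0$ the proxy objective is
\[
\Phi_\sigma(\phi)=\inf_{\lambda\in\Lambda}\Big(G(\phi,\lambda)+\frac{\Delta_0(\phi,\lambda)}{\sigma}\Big)=\frac{V(\phi,0)-V(\phi,\sigma)}{\sigma}.
\]
The first expression shows that $\inf G\le\Phi_\sigma\le\Phi$.

\textbf{Gradient estimates.} Every estimate uses fresh samples. Let $\hg G$ be the mean of $B$ independent stochastic gradients of $G$. From $B$ independent trajectories of length $H$ and $n$ pairs $(s_j,a_j)\sim\rho_\lambda$, form
\begin{equation}\label{eq:est}
\hg J=\frac1B\sum_{j=1}^B\sum_{i<H}\gamma^i\nabla\tilde r(s_{j,i},a_{j,i})
+\Big(0,\ \frac1{(1-\gamma)n}\sum_{j=1}^n\hat Q_j\nabla_\lambda\log\pi_\lambda(a_j|s_j)\Big),
\end{equation}
and set $\hg h_\sigma=\hg J-\sigma\hg G$. The two components of \eqref{eq:est} are the estimators of \cite{gaur}, with the discount factors written out.

Given the past, which includes any critic training, the triples $(s_j,a_j,\hat Q_j)$ are i.i.d., and the action-value estimates $\hat Q_j$ are uniformly bounded. Let $\bar Q(s,a)$ be the mean of $\hat Q_j$ given the past and $(s_j,a_j)=(s,a)$. We measure its accuracy by a number $\zeta$ such that, at every call,
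\[
\E\big[(\E_{\rho_\lambda}|\bar Q-Q|)^2\big]\le\zeta .
\]
The algorithm in \cite{gaur} does not specify how $\hat Q$ is computed, and the proof there quotes a bound for a neural critic. We allow any estimate. The simplest is to continue the trajectory from $(s'_0,a'_0)=(s_j,a_j)$ for $H$ steps:
\begin{equation}\label{eq:roll}
\hat Q_j=\sum_{i<H}\gamma^i\tilde r(s'_i,a'_i)+\gamma^HQ_\theta(s'_H,a'_H).
\end{equation}
Here $Q_\theta$ is any uniformly bounded critic, for example a trained network or zero.

\begin{algorithm}[ht]
\caption{The first-order penalty method \cite{chen,gaur}}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\STATE Choose $\lambda_t^0,\lambda_t'^{\,0}\in\Lambda$, by restart or warm start
\FOR{$k=0,\dots,K-1$}
\STATE $\lambda_t^{k+1}=\Pi_\Lambda\big(\lambda_t^k+\tau\,\hg_\lambda J(\phi_t,\lambda_t^k)\big)$
\STATE $\lambda_t'^{\,k+1}=\Pi_\Lambda\big(\lambda_t'^{\,k}+\tau'\,\hg_\lambda h_\sigma(\phi_t,\lambda_t'^{\,k})\big)$
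\ENDFOR
\STATE $d_t=\big(\hg_\phi J(\phi_t,\lambda_t^K)-\hg_\phi h_\sigma(\phi_t,\lambda_t'^{\,K})\big)/\sigma$
\STATE $\phi_{t+1}=\phi_t-\eta d_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Remark (differences with the pseudocode of \cite{gaur}).} Algorithm~\ref{alg} is the method that the proofs in \cite{gaur} analyze. The pseudocode there normalizes the inner steps, although Lemma~1 of that paper treats plain steps. It also gives the difference of the two $J$-gradients in $d_t$ the sign opposite to that paper's formula for $\nabla\Phi_\sigma$. We have added the Euclidean projection $\Pi_\Lambda$, which does nothing if the iterates stay in $\Lambda$, as \cite{gaur} presumes.

\section{Theoretical Analysis}\label{sec:theory}

\begin{assump}\label{as:pl}
There are $\mu,\ell,\sigma_0>0$ such that the following hold on $\Theta\times\Lambda$.
\begin{enumerate}[label=(\roman*),nosep]
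\item $\|\nabla_\lambda h_\sigma\|^2\ge2\mu\Delta_\sigma$ for all $\sigma\in[0,\sigma_0]$.
\item $\|\nabla J\|,\|\nabla G\|\le\ell$, the maps $\nabla J$, $\nabla G$ and $\nabla^2J$ are $\ell$-Lipschitz, and $G$ is bounded below.
\end{enumerate}
\end{assump}

\begin{assump}\label{as:mdp}
The quantities $\tilde r$, $\nabla_\phi r_\phi$ and $\nabla_\lambda\log\pi_\lambda$ are uniformly bounded.
\end{assump}

\begin{assump}\label{as:G}
The stochastic gradients of $G$ are unbiased and have uniformly bounded variance.
\end{assump}

These are the parts of Assumptions 1, 3 and 4 of \cite{gaur} that we need, together with that paper's bounded regularizer. The lower bound on $G$ follows there from compactness. The PL inequality is printed backwards in \cite{gaur}; (i) is the form used in its proofs. We do not need its Assumption 2 on the critic class.

The analysis in \cite{gaur} applies unconstrained updates and unconstrained results on compact parameter sets. It thus presumes that the constraints never bind. We make this precise as follows.

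\begin{assump}\label{as:dom}
$\Theta$ is open, convex and contains the iterates $\phi_t$. The set $\Lambda$ is closed and convex, and $\lambda+\alpha\nabla_\lambda h_\sigma(\phi,\lambda)\in\Lambda$ for all $(\phi,\lambda)\in\Theta\times\Lambda$, $\sigma\in[0,\sigma_0]$ and $0\le\alpha\le\max(\tau,\tau')$.
\end{assump}

This holds automatically for unconstrained parameters. Appendix~\ref{app:printed} shows that $\nabla\Phi$ may fail to exist without a condition of this kind, and covers compact $\Theta$.

\textbf{Main Result.}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:pl}--\ref{as:dom} hold and let $0<\sigma\le\sigma_0$. Take positive step sizes $\eta\le1/L$, $\tau\le1/L_J$ and $\tau'\le1/L_h$. Here $L_J$ and $L_h$ are smoothness constants of $J$ and $h_\sigma$ in $\lambda$, and $L$ is a smoothness constant of either $\Phi_\sigma$ or $\Phi$. Then, with $c=\mu\min(\tau,\tau')$, Algorithm~\ref{alg} satisfies
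\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^{T}\E\|\nabla\Phi(\phi_t)\|^2\lesssim
\frac1T+\sigma^2+\frac1{\sigma^2}\Big(e^{-cK}+\frac1n+\frac1B+\gamma^{2H}+\zeta\Big).
\end{equation}
The step sizes can be fixed independently of $\sigma$, and the estimate \eqref{eq:roll} has $\zeta\lesssim\gamma^{2H}$. With these choices, take $\sigma^2\asymp\epsilon$, $T\asymp\epsilon^{-1}$, $n=B\asymp\epsilon^{-2}$, and let $K,H$ be large enough multiples of $\log(1/\epsilon)$. Then
\[
\frac1T\sum_{t=1}^{T}\E\|\nabla\Phi(\phi_t)\|^2\lesssim\epsilon,
\]
and the expected number of samples is $\mathcal{O}(BKHT)=\tO(\epsilon^{-3})$.
\end{theorem}

Suppose that \eqref{eq:roll} is used, $B\ge n$ and $\gamma^{2H}\le1/n$, as in the parameter choice above. Then \eqref{eq:main} is $\mathcal{O}(1/T+\sigma^2+e^{-cK}/\sigma^2+1/(\sigma^2n))$. This implies the bound displayed in \cite{gaur}, where the expectation and the rate $c$ are left implicit.

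For arbitrary parameters and critics, two terms differ. Where we have $(1/B+\gamma^{2H})/\sigma^2$, that paper prints $\gamma^{2H}/(\sigma^2B)$. For a critic with $\zeta=\tO(1/n+\eapp)$ we get $\eapp/\sigma^2$, where it prints $\eapp$. We do not prove the printed terms in that generality: the first is false, and the second does not follow from critic accuracy alone (Appendix~\ref{app:printed}).

\subsection{Proof outline of Theorem \ref{thm:main}}

We state the four lemmas here. They are proved in Appendix~\ref{app:lemmas} and combined in Appendix~\ref{app:main}. Lemmas~\ref{lem:pl} and~\ref{lem:key} use only Assumptions~\ref{as:pl} and~\ref{as:dom}.

\textbf{One gradient step.} The same standard estimate drives both loops and the PL error bound.

\begin{lemma}\label{lem:step}
If $F$ is $L$-smooth, $0<\alpha\le1/L$, and $z$ and $z-\alpha d$ lie in its domain, then
\[
F(z-\alpha d)\le F(z)-\tfrac\alpha2\|\nabla F(z)\|^2+\tfrac\alpha2\|d-\nabla F(z)\|^2 .
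\]
\end{lemma}

\begin{lemma}\label{lem:pl}
For $\sigma\in[0,\sigma_0]$, the set $S_\sigma(\phi)$ is nonempty and equals $\{\lambda\in\Lambda:\nabla_\lambda h_\sigma(\phi,\lambda)=0\}$. For $\lambda\in\Lambda$,
\begin{equation}\label{eq:eb}
\dist(\lambda,S_\sigma(\phi))\le\sqrt{8\Delta_\sigma(\phi,\lambda)/\mu}\le(2/\mu)\|\nabla_\lambda h_\sigma(\phi,\lambda)\|.
\end{equation}
Moreover $G(\phi,\cdot)$ is constant on $S_0(\phi)$, and for $\sigma>0$ and any $\lambda_0\in S_0(\phi)$, $\lambda_\sigma\in S_\sigma(\phi)$,
\begin{equation}\label{eq:env}
\nabla\Phi_\sigma(\phi)=\big(\nabla_\phi J(\phi,\lambda_0)-\nabla_\phi h_\sigma(\phi,\lambda_\sigma)\big)/\sigma .
\end{equation}
\end{lemma}

\textbf{Comparing $\Phi$ with its proxy.} The next lemma replaces the sensitivity theory.

\begin{lemma}\label{lem:key}
Put $\kappa=2\ell/\mu$ and $C_0=\ell(1+\kappa)^3$. For $\phi,\phi+u\in\Theta$ and $0<\sigma\le\sigma_0$,
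\begin{equation}\label{eq:key}
|\Phi(\phi+u)-\Phi(\phi)-\ip{\nabla\Phi_\sigma(\phi)}{u}|\le C_0\|u\|(\|u\|+\sigma).
\end{equation}
The function $\Phi$ is differentiable and $2C_0$-smooth, with $\|\nabla\Phi\|\le\ell(1+\kappa)$ and $\|\nabla\Phi-\nabla\Phi_\sigma\|\le C_0\sigma$.
\end{lemma}

\textbf{Sampling error.} The Markov decision process enters only through the last lemma.

\begin{lemma}\label{lem:est}
Every evaluation of $\hg J$ or $\hg h_\sigma$ has mean squared error $\lesssim\delta:=1/n+1/B+\gamma^{2H}+\zeta$. For \eqref{eq:roll} one may take $\zeta\lesssim\gamma^{2H}$.
\end{lemma}

By Lemmas~\ref{lem:step} and~\ref{lem:est}, both inner runs end with expected gap $\lesssim e^{-cK}+\delta$. By Lemma~\ref{lem:pl}, $d_t$ then estimates $\nabla\Phi_\sigma(\phi_t)$ with mean squared error $\lesssim(e^{-cK}+\delta)/\sigma^2$. Lemma~\ref{lem:key} adds $\sigma^2$, and Lemma~\ref{lem:step} telescopes over the outer loop.

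\section{Standard Bilevel Optimization: A Special Case}

Now let $J$ be any function, not necessarily a return. We recover \cite[Theorem 2]{gaur}.

\begin{theorem}\label{thm:std}
Let Assumptions \ref{as:pl}, \ref{as:G} and \ref{as:dom} hold. Let $\hg J$ be the mean of $B$ independent unbiased gradient estimates of uniformly bounded variance. With $\sigma$ and the step sizes as in Theorem~\ref{thm:main},
\[
\frac1T\sum_{t=1}^T\E\|\nabla\Phi(\phi_t)\|^2\lesssim\frac1T+\sigma^2+\frac{e^{-cK}+1/B}{\sigma^2}.
\]
Hence $\mathcal{O}(BKT)=\tO(\epsilon^{-3})$ samples make the left side $\mathcal{O}(\epsilon)$.
\end{theorem}

In both theorems the bound on $\|\nabla J\|$ serves only to bound the initial gaps of the inner runs. It may be replaced by a bound on the expectations of those gaps. Note also that $\epsilon$ bounds the \emph{squared} gradient norm. The rate therefore agrees with the $\tO(\epsilon^{-6})$ of \cite[Theorem 4.2]{chen}, which is stated for the norm.

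\section{Conclusion}

The $\tO(\epsilon^{-3})$ bound for penalty-based BRL follows from the estimate for one gradient step, the PL inequality and the symmetry of the Hessian. Inequality \eqref{eq:key} supplies all the regularity of the hyper-objective that is needed. It does not involve the algorithm, so it can also be used to analyze other penalty methods under the same condition.

\appendix

\section{Proofs of Lemmas \ref{lem:step}--\ref{lem:est}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:step}]
With $g=\nabla F(z)$, the increment of $F$ is at most $-\alpha\ip gd+\frac\alpha2\|d\|^2=\frac\alpha2(\|d-g\|^2-\|g\|^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pl}]
Run exact gradient ascent on $h_\sigma(\phi,\cdot)$ from $\lambda$ with a small fixed step $\alpha$. It stays in $\Lambda$ by Assumption~\ref{as:dom}. Let $g_k$ be the gradient and $e_k$ the square root of the gap at step $k$. Lemma~\ref{lem:step} and the PL inequality give
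\[
\alpha\|g_k\|^2\le2(e_k^2-e_{k+1}^2)\le4e_k(e_k-e_{k+1})\le\sqrt{8/\mu}\,\|g_k\|(e_k-e_{k+1}).
\]
So the path has length $\sum_k\alpha\|g_k\|\le\sqrt{8/\mu}\,e_0$, and it converges to a stationary point in $\Lambda$. Stationary points are maximizers by PL. Maximizers are stationary because $e_0=0$ forces $g_0=0$. This proves the first assertion and, with PL once more, \eqref{eq:eb}.

Next let $\lambda\in S_\sigma(\phi)$. Since $\nabla_\lambda h_\sigma(\phi,\lambda)=0$, the PL inequality at $(\phi',\sigma')$ gives
\[
0\le V(\phi',\sigma')-h_{\sigma'}(\phi',\lambda)\le\frac{\|\nabla_\lambda h_{\sigma'}(\phi',\lambda)\|^2}{2\mu}\lesssim\|\phi'-\phi\|^2+|\sigma'-\sigma|^2 .
\]
Hence $\nabla_\phi V(\phi,\sigma)=\nabla_\phi h_\sigma(\phi,\lambda)$ and $\partial_\sigma V(\phi,\sigma)=-G(\phi,\lambda)$, with one-sided derivatives at the endpoints. The first identity gives \eqref{eq:env}. The second shows that $G(\phi,\cdot)$ is constant on $S_\sigma(\phi)$.
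\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Pick $\lambda_\sigma\in S_\sigma(\phi)$. Then $\|\nabla_\lambda J(\phi,\lambda_\sigma)\|=\sigma\|\nabla_\lambda G(\phi,\lambda_\sigma)\|\le\sigma\ell$, so \eqref{eq:eb} gives $\lambda_0\in S_0(\phi)$ within $\kappa\sigma$ of $\lambda_\sigma$. Likewise $\|\nabla_\lambda J(\phi+u,\lambda_0)\|\le\ell\|u\|$, so there is $\lambda_u\in S_0(\phi+u)$ within $\kappa\|u\|$ of $\lambda_0$. Put
\[
p=(\phi,\lambda_0),\qquad x=(u,\lambda_u-\lambda_0),\qquad y=(0,\lambda_\sigma-\lambda_0),
\]
so that $\|x\|\le(1+\kappa)\|u\|$ and $\|y\|\le\kappa\sigma$. By \eqref{eq:env} and stationarity in $\lambda$,
\begin{equation}\label{eq:vec}
(\nabla\Phi_\sigma(\phi),0)=\frac{\nabla J(p)-\nabla h_\sigma(p+y)}{\sigma}=\nabla G(p+y)-\frac{\nabla J(p+y)-\nabla J(p)}{\sigma}.
\end{equation}
We pair this identity with $x$. For the first term on the right, $\Phi(\phi+u)-\Phi(\phi)=G(p+x)-G(p)$ and $\nabla G$ is $\ell$-Lipschitz, so
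\[
|\Phi(\phi+u)-\Phi(\phi)-\ip{\nabla G(p+y)}{x}|\le\ell\|x\|(\|x\|+\|y\|).
\]
For the second term, Taylor's theorem with $M=\nabla^2J(p)$ gives
\begin{align*}
|\ip{\nabla J(p+y)-\nabla J(p)}{x}-\ip{My}{x}|&\le\tfrac\ell2\|y\|^2\|x\|,\\
|\ip{\nabla J(p+x)-\nabla J(p)}{y}-\ip{Mx}{y}|&\le\tfrac\ell2\|x\|^2\|y\|.
\end{align*}
Now $\ip{\nabla J(p+x)-\nabla J(p)}{y}=0$, because $y$ has only a $\lambda$-component and $\nabla_\lambda J$ vanishes at both $p$ and $p+x$. As $M$ is symmetric, it follows that
\[
\frac1\sigma|\ip{\nabla J(p+y)-\nabla J(p)}{x}|\le\frac{\ell\kappa}2\|x\|(\|x\|+\|y\|).
\]
The left side of \eqref{eq:key} is therefore at most $\ell(1+\kappa)\|x\|(\|x\|+\|y\|)\le C_0\|u\|(\|u\|+\sigma)$.

By \eqref{eq:vec}, $\|\nabla\Phi_\sigma(\phi)\|\le\ell(1+\kappa)$. Let $w$ be a limit point of these vectors as $\sigma\to0$. Then \eqref{eq:key} gives $|\Phi(\phi+u)-\Phi(\phi)-\ip wu|\le C_0\|u\|^2$ whenever $\phi+u\in\Theta$. Thus $\nabla\Phi(\phi)$ exists and equals $w$, and $\Phi$ is $2C_0$-smooth. Finally, fix $\sigma$, divide \eqref{eq:key} by $\|u\|$, and let $u\to0$ along each direction. This gives $\|\nabla\Phi(\phi)-\nabla\Phi_\sigma(\phi)\|\le C_0\sigma$.
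\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
Assumption~\ref{as:mdp} allows differentiation under the integral:
\[
\nabla\,\E\,\tilde r(s_i,a_i)=\E\Big[\nabla\tilde r(s_i,a_i)+\tilde r(s_i,a_i)\sum_{j\le i}\nabla\log\pi_\lambda(a_j|s_j)\Big].
\]
The right side is uniformly $\mathcal{O}(i+1)$. We may therefore sum against $\gamma^i$ and exchange the two sums, which gives the policy gradient formula
\[
\nabla J=\E\sum_{i\ge0}\gamma^i\nabla\tilde r(s_i,a_i)+\Big(0,\ \frac1{1-\gamma}\E_{\rho_\lambda}[Q\,\nabla_\lambda\log\pi_\lambda]\Big).
\]
Given the past, the two terms of \eqref{eq:est} are means of $B$ and of $n$ bounded i.i.d.\ vectors. Their variances are $\lesssim1/B$ and $\lesssim1/n$, and their biases are $\lesssim\gamma^H$ and $\lesssim\E_{\rho_\lambda}|\bar Q-Q|$. By Assumption~\ref{as:G}, $\hg G$ has mean squared error $\lesssim1/B$. This proves the first claim. For \eqref{eq:roll}, the difference $\bar Q-Q$ is $\gamma^H$ times a conditional mean of the bounded quantity $(Q_\theta-Q)(s'_H,a'_H)$.
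\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:std}}\label{app:main}

\begin{proof}
\textbf{Inner loops.} Fix $t$. Write $D_k=\Delta_\sigma(\phi_t,\lambda_t'^{\,k})$ and $g_k=\nabla_\lambda h_\sigma(\phi_t,\lambda_t'^{\,k})$, and let $\hat g_k$ be the estimate of $g_k$. The projection is nonexpansive and fixes $\lambda_t'^{\,k}+\tau'g_k$. So the step taken is $\tau'd$ for some $d$ with $\|d-g_k\|\le\|\hat g_k-g_k\|$. Lemma~\ref{lem:step} for $-h_\sigma(\phi_t,\cdot)$ and the PL inequality give
\[
D_{k+1}\le D_k-\tfrac{\tau'}2\|g_k\|^2+\tfrac{\tau'}2\|\hat g_k-g_k\|^2\le e^{-c}D_k+\tfrac{\tau'}2\|\hat g_k-g_k\|^2 .
\]
Also $D_0\le\|g_0\|^2/(2\mu)\lesssim1$. By Lemma~\ref{lem:est}, $\E D_K\lesssim e^{-cK}+\delta$. The same argument with $(0,\tau)$ in place of $(\sigma,\tau')$ gives $\E\Delta_0(\phi_t,\lambda_t^K)\lesssim e^{-cK}+\delta$.

\textbf{Outer direction.} In \eqref{eq:env}, take the maximizers nearest to $\lambda_t^K$ and $\lambda_t'^{\,K}$. The Lipschitz bounds, Lemma~\ref{lem:est} and \eqref{eq:eb} yield
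\[
\sigma^2\,\E\|d_t-\nabla\Phi_\sigma(\phi_t)\|^2\lesssim\delta+\E\dist(\lambda_t^K,S_0(\phi_t))^2+\E\dist(\lambda_t'^{\,K},S_\sigma(\phi_t))^2\lesssim e^{-cK}+\delta .
\]

\textbf{Outer loop.} Let $F\in\{\Phi,\Phi_\sigma\}$ be $L$-smooth. By Lemma~\ref{lem:key}, $\nabla F$ is within $C_0\sigma$ of both $\nabla\Phi$ and $\nabla\Phi_\sigma$. Sum Lemma~\ref{lem:step} over $t$ and use $\inf G\le F\le\Phi$:
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\phi_t)\|^2\le\frac{2(\Phi(\phi_0)-\inf G)}{\eta T}+\frac1T\sum_{t=0}^{T-1}\E\|d_t-\nabla F(\phi_t)\|^2\lesssim\frac1T+\sigma^2+\frac{e^{-cK}+\delta}{\sigma^2}.
\]
We have $\|\nabla\Phi\|^2\le2\|\nabla F\|^2+2C_0^2\sigma^2$, and shifting the index range costs $\mathcal{O}(1/T)$ because $\nabla\Phi$ is bounded. This proves \eqref{eq:main}.

\textbf{Sample count.} The constants $L=2C_0$ and $L_J=L_h=(1+\sigma_0)\ell$ are valid for every $\sigma$. The stated parameters make $e^{-cK}+\delta\lesssim\epsilon^2$, so the right side of \eqref{eq:main} is $\lesssim\epsilon$. There are $\mathcal{O}(KT)$ gradient estimates, each of expected cost $\mathcal{O}((n+B)H)$. The total is $\mathcal{O}(\epsilon^{-3}\log^2(1/\epsilon))$.

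For Theorem~\ref{thm:std}, the mean squared errors are $\lesssim1/B$ by hypothesis and each estimate costs $\mathcal{O}(B)$ samples. The same proof applies with $\delta=1/B$.
\end{proof}

\section{Remarks on the Statement in \cite{gaur}}\label{app:printed}

Nothing in this appendix is used in the proofs above.

\subsection{Three counterexamples}

Take one state, $\gamma=\frac12$, $\beta=0$, $\Theta=\R$ and $\Lambda=[\frac14,\frac34]$. An action is a pair $(a_1,a_2)$ of independent Bernoulli$(\lambda)$ bits. With $q(\phi)=\frac12+\frac18\sin\phi$ and $b\in\{0,\frac12\}$, let
\[
r_\phi(a)=\tfrac12\big(q(\phi)a_1-\tfrac12a_1a_2+\tfrac12\big),\qquad G(\phi,\lambda)=\lambda-b\,q(\phi).
\]
Then $J=q\lambda-\frac12\lambda^2+\frac12$, $S_\sigma(\phi)=\{q(\phi)-\sigma\}$ and $\Phi=(1-b)q$. All our assumptions hold with $\mu=1$, $\sigma_0=\frac18$ and $\tau=\tau'=\frac14$.

Start from $\phi_0=0$, and let $n,B\to\infty$ with the other parameters fixed. The iterates converge in probability to those of the noiseless method, for which
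\[
d_t=q'(\phi_t)\Big((1-\gamma^H)\frac{\lambda_t^K-\lambda_t'^{\,K}}{\sigma}-b\Big).
\]
In each case below $d_t=0$ for all $t$. The average squared gradient thus tends to $(1-b)^2/64$ for all $T$, $K$ and $\sigma<\frac18$, while the printed bound can be made arbitrarily small.
\begin{enumerate}[leftmargin=*]
\item \emph{Normalized inner steps.} Take $b=0$ and $\hat Q=Q$, and start both runs at $\frac38$. With normalized steps they alternate together between $\frac38$ and $\frac58$.
\item \emph{The term $\gamma^{2H}/(\sigma^2B)$.} In Algorithm~\ref{alg}, take $b=\frac12$, $H=1$ and $\hat Q=Q$. Start the runs at their maximizers $\frac12$ and $\frac12-\sigma$, where they stay. So a large batch does not remove the truncation bias.
\item \emph{Critic error without the factor $\sigma^{-2}$.} In Algorithm~\ref{alg}, take $b=0$ and start both runs at $\frac12$. Use $\hat Q=Q$ in the first run and $\hat Q=Q+\sigma a_1/2$ in the second, so that the squared critic error is at most $\eapp:=\sigma^2$. The error adds $\sigma$ to the policy gradient and cancels the penalty, so neither run moves.
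\end{enumerate}

\subsection{Domains and step sizes}

\textbf{A domain condition is needed.} Example 2 of \cite{kwon} has $J=-(\lambda-\phi)^2$, $G=-\lambda$ and $\Lambda=[-1,1]$. It satisfies Assumption~\ref{as:pl} on $\Theta=(-2,2)$, but $\Phi$ is not differentiable at $\pm1$.

\textbf{Why we allow $\Lambda\ne\R^{m'}$.} A bounded function $f$ that satisfies the PL inequality on the whole space is constant. Indeed, at a minimizer of $f(\lambda)+\alpha\sqrt{1+\|\lambda\|^2}$ we have $\|\nabla f\|\le\alpha$, and the value of $f$ there tends to $\inf f$ as $\alpha\downarrow0$. PL then gives $\sup f=\inf f$. With bounded rewards, a purely unconstrained theorem would therefore cover only returns that do not depend on the policy.

\textbf{Compact $\Theta$.} Suppose $\Theta$ is compact and convex, has diameter $R$, and contains a ball of radius $r>0$. With derivatives taken relative to $\Theta$, only the last step in the proof of Lemma~\ref{lem:key} changes. It now gives $|\ip{\nabla\Phi(\phi)-\nabla\Phi_\sigma(\phi)}{u}|\le C_0\sigma R$ whenever $\phi+u\in\Theta$. Applying this at antipodal points of the ball bounds the bias by $C_0\sigma R/r$. Both theorems follow as before.

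\textbf{Smoothness of $\Phi_\sigma$.} The step size in \cite{gaur} is tied to the smoothness constant of $\Phi_\sigma$. If $\nabla^2G$ is also Lipschitz, as assumed there, this constant is bounded uniformly in $\sigma$. Indeed, the formula for $\partial_\sigma V$ shows that $\Phi_\sigma$ is the average over $s\in(0,\sigma)$ of the hyper-objectives with lower level $h_s$. Lemma~\ref{lem:key} applies to each of them with the same constants.

\end{document}
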